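# Sharp Length Bounds for Conditional Confidence Intervals in Gaussian Difference-in-Differences with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher picks the best-fitting of $J$ controls and wants an interval that covers conditional on that choice, whatever the outcome means. We determine how its median length must grow with $J$. Regions are independent and normal with known covariance, common to the controls. The effect estimate is correlated with its own pre-treatment gaps, and the confidence level exceeds 75 percent. With a fixed number $m+1$ of pre-treatment periods, the minimax length has order $J^{2/3}$ for $m=1$, $(J/\log J)^{1/2}$ for $m=2$, and $J^{1/m}$ for $m\ge3$. The interval of Hoshino and Nakano (2026) attains this order for $m\ge3$. When all controls fit to within a bounded number of standard errors, the optimal length after ranking has order $\sqrt{\log J}$. Adding a fixed pre-trend screen raises it to order $\log J$, although the winner passes with probability tending to one. We find both leading constants and an interval attaining them.

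Journal of Economic Literature classification: C12, C21, C23.

## 1. Introduction

How much precision must a researcher give up for having searched a large pool of controls? Hoshino and Nakano (2026), henceforth HN, rank 39 comparison jurisdictions for Washington's minimum-wage increase. Accounting for the ranking makes their difference-in-differences (DiD) interval 2.8 times as long as the conventional one. Their construction conditions on the reported control and on every direction of the data except one. Their guarantee requires conditioning only on the report. A long interval could therefore reflect either the guarantee or the construction.

We separate the two in HN's normal model with independent regions and known covariance. The $J$ controls share one covariance matrix, and there are $m+1$ pre-treatment periods. Call an interval *valid* if its coverage conditional on each report is at least $1-\alpha$ for all means. Call it *exact* if that coverage always equals $1-\alpha$, as it does for HN's interval. Table 1 summarizes the results.

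**Table 1.** Smallest attainable median length as $J\to\infty$

| Coverage | Population fit | Ranking alone | Ranking, then screening |
|---|---|---|---|
| Valid | Worst case, $m=1$ | order $J^{2/3}$ | order $J^{2/3}$ |
| Valid | Worst case, $m=2$ | order $\sqrt{J/\log J}$ | order $\sqrt{J/\log J}$ |
| Valid | Worst case, $m\ge3$ | order $J^{1/m}$ | order $J^{1/m}$ |
| Valid | Near-perfect | $\sim8\varrho\sigma\sqrt{\log J}$ | $\sim2\varrho\sigma(\log J)/\sqrt q$ |
| Exact | Worst case or near-perfect | order $J^{1/m}$ | order $J^{1/m}$ |

Note: The table takes $\alpha<1/4$ and one covariance for all regions, spherical in the centered pre-treatment coordinates. The theorems allow more general covariances. Here $\sigma$ is the conventional standard error, $\varrho>0$ is the multiple correlation of the estimate with its own pre-treatment gaps, and $q$ is the cutoff of a Wald screen. Near-perfect fit means that population gaps are bounded in standard-error units.

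With at least four pre-treatment periods, the worst-case length of HN's interval can be improved only by a constant factor. With two or three periods, its rate can be improved. When all controls fit well, a valid interval can reduce the length from polynomial to logarithmic order.

Lee et al. (2016), Fithian, Sun and Taylor (2014), and Andrews, Kitagawa and McCloskey (2024) develop the truncated-normal method and its optimality among unbiased procedures. Kivaranovic and Leeb (2021) characterize when it has infinite expected length. Hoff and Tokdar (2025) use completeness to show that every exact interval for a normal winner has infinite expected length, and we borrow their argument for Proposition 4.

The closest result is Ota (2026). For the Lasso in proportional dimensions, he shows that exact coverage forces length of order $\sqrt n$, whereas conservative coverage permits expected length $O(\log n)$. A large gap between exact and conservative intervals is thus already known for the Lasso. Our contribution is to find matching upper and lower bounds over all valid intervals after selection by fit, including the minimax rates, the sharp constants, and the cost of screening.

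The lower bounds use the classical two-point method (see Low, 1997). The interval in Section 4 applies Markov's inequality to a likelihood ratio, as in Robbins (1970) and Wasserman, Ramdas and Balakrishnan (2020).

## 2. Control choice and conditional coverage

### 2.1. The data and the report

Region $0$ is treated and regions $1,\ldots,J$ are candidates, with $J\ge2$. Let $V_j\in\mathbb R^m$ be region $j$'s centered pre-treatment path in orthonormal coordinates. Let $H_j$ be its post-treatment average minus its pre-treatment average.

The vectors $(V_j,H_j)$ are independent and normal, with unrestricted means $(\mu_j,\eta_j)$ and known positive definite covariances. All controls have the same covariance, and the covariances do not vary with $J$. For $j\ge1$, write
$$\operatorname{Var}V_0=\Omega_0,\quad \operatorname{Var}V_j=\Omega_1,\quad \operatorname{Cov}(V_0,H_0)=\gamma_0,\quad \operatorname{Cov}(V_j,H_j)=\gamma_1.$$

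Candidate $s$ has gap $G_s=V_0-V_s$ and DiD estimate $T_s=H_0-H_s$, with mean $\theta_s$ and variance $\sigma^2$. Under parallel trends for $s$, $\theta_s$ is the average treatment effect on the treated. Put
$$\gamma=\gamma_0+\gamma_1=\operatorname{Cov}(G_s,T_s).$$
Serial correlation typically makes $\gamma$ nonzero. For example, take two pre-treatment periods, one post-treatment period, and stationary first-order autoregressive errors with unit variance and coefficient $\phi$. Then $\gamma_0=\gamma_1=(\phi-\phi^2)/\sqrt2$.

Normal regression gives
$$T_s=\theta_s+\gamma_0'\Omega_0^{-1}(V_0-\mu_0)-\gamma_1'\Omega_1^{-1}(V_s-\mu_s)+e_s,\tag{1}$$
where $e_s\sim N(0,\sigma_e^2)$ is independent of all pre-treatment paths.

With $|\cdot|$ the Euclidean norm, the researcher reports $s$ on the event
$$E_s=\{|G_s|<|G_j|\text{ for every control }j\ne s\}\cap\{G_s\in D\}.$$
Under *ranking alone*, $D=\mathbb R^m$. Under *screening*, $D$ is a fixed compact convex set, symmetric about zero, with nonempty interior. Wald and maximum-$|t|$ screens have this form.

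Write $P$ for the law of the data and $Q_s=P(\cdot\mid E_s)$. A procedure assigns a possibly randomized interval $\mathcal C_s$ to each report. Fix $0<\alpha<1/2$. The procedure is valid if $Q_s(\theta_s\in\mathcal C_s)\ge1-\alpha$ for all $s$ and all means, and exact if equality always holds. Let $\operatorname{len}(\mathcal C)$ be the length of the reported interval, or zero if there is no report. We abbreviate $[\theta-r,\theta+r]$ to $[\theta\pm r]$.

### 2.2. The truncated-normal interval

Hold the rivals' paths fixed and replace $(V_0,G_s,T_s)$ by
$$(V_0+\gamma_0u,\;G_s+\gamma u,\;T_s+\sigma^2u).$$
Let $\mathcal U$ be the set of $u$ for which $s$ is still reported. For a trial value $T_s+\kappa$, consider the density on $\mathcal U$ proportional to
$$\exp(\kappa u-\sigma^2u^2/2).\tag{2}$$
The trial value belongs to $\mathcal C_s^{\rm TN}$ if this density gives $(-\infty,0]$ probability between $\alpha/2$ and $1-\alpha/2$. This is the exact interval of HN, Section 3.8, in the present model.

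## 3. The worst case over population fit

Define
$$\rho_J=\begin{cases}J^{2/3},&m=1,\\ (J/\log J)^{1/2},&m=2,\\ J^{1/m},&m\ge3.\end{cases}$$

**Theorem 1 (Minimax length).** *In the model of Section 2, the following hold with or without screening.*

*(a) Suppose $\gamma\ne0$. For each $\delta>0$ there is $c>0$ such that, for all large $J$, some configuration of means with $\eta_0=\cdots=\eta_J$ satisfies*
$$P\{\operatorname{len}(\mathcal C)\ge c\rho_J\}\ge1-2\alpha-\delta$$
*for every valid procedure.*

*(b) There are valid procedures with $\operatorname{len}(\mathcal C)=O_p(\rho_J)$ uniformly over all means. Also, $\operatorname{len}(\mathcal C^{\rm TN})=O_p(J^{1/m})$ uniformly over all means.*

*Hence, if $\gamma\ne0$ and $\alpha<1/4$, the minimax median length has order $\rho_J$.*

To see where these rates come from, move the mean paths of the treated region and the winner apart by a distance of order $K$. A matching change in their post-treatment means shifts the target by order $K$. Among samples with the same winner, the change favors large gaps, and a large gap requires a large ball around $V_0$ with no rival in it. If such balls are sufficiently unlikely, the reported samples look almost the same as before.

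Our example gives most controls perfect fit and uses the rest as decoys. The decoys seldom win, but they occupy the places where an empty ball could form. This takes order $K^{3/2}$, $K^2\log K$, or $K^m$ decoys in the three cases. Setting that number proportional to $J$ gives $\rho_J$.

For $m\le2$ and large $J$, a simple rule attains the bound. If $|G_s|\le J^{-1/3}$, report $[T_s\pm A\rho_J]$ for a sufficiently large constant $A$. Otherwise report the truncated-normal interval at error probability $\alpha/2$. Appendices A.2 and A.3 give the proofs.

## 4. Sharp constants when every control fits well

A sequence of designs has *near-perfect fit* if $\max_j|\mu_j-\mu_0|\le b$ for a constant $b$. We evaluate length along such sequences while continuing to require coverage at all means.

### 4.1. An interval that varies both paths

Fix $s$, and let $\bar V$ be the average path of its rivals. Put $Z=(V_0-\bar V,G_s)$ and
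$$I(x,g)=\tfrac12x'\Omega_0^{-1}x+\tfrac12(x-g)'\Omega_1^{-1}(x-g).$$
Given the rivals' paths, the values of $Z$ that produce the report are, up to ties,
$$\mathcal A=\Big\{(x,g):g\in D,\ |g|\le\min_{j\notin\{0,s\}}|\bar V+x-V_j|\Big\}.$$
Define
$$\Xi=\Big\{\xi=(\zeta,\lambda)\in\mathbb R^{2m}:\int_{\mathcal A}e^{\xi'(z-Z)-I(z)}dz\le\frac2\alpha\int_{\mathcal A}e^{-I(z)}dz\Big\}.\tag{3}$$
This set is convex and contains zero. With
$$\widetilde T=T_s-\gamma_0'\Omega_0^{-1}(V_0-\bar V)+\gamma_1'\Omega_1^{-1}(V_s-\bar V),$$
and $\Phi$ the standard normal distribution function, our interval is
$$\mathcal C_s^{\rm LR}=\{\widetilde T+\gamma_0'\zeta+\gamma'\lambda+u:(\zeta,\lambda)\in\Xi,\ |u|\le\sigma_e\Phi^{-1}(1-\alpha/4)\}.$$
Each endpoint is the value of a convex program in $2m$ variables. The interval uses neither $b$ nor randomization.

### 4.2. The optimal length

Let $\mathcal O$ be the set of $(x,g)$ such that $v'\Omega_1^{-1}v\ge1$ whenever $|v-x|\le|g|$. After scaling by $\sqrt{2\log J}$, it describes the balls that lie outside the cloud of rival paths. Let
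$$\chi=\min\{x'\Omega_0^{-1}x:x'\Omega_1^{-1}x=1\}.$$
Under ranking alone, set
$$a_J=\sqrt{2\log J},\qquad\Lambda=\{\lambda:\lambda'g\le I(x,g)-\tfrac12\text{ for all }(x,g)\in\mathcal O\}.\tag{4}$$
Under screening, set
$$a_J=\log J,\qquad\Lambda=\{\lambda:\lambda'g\le\chi\text{ for all }g\in D\}.\tag{5}$$
In either case put $h=\max_{\lambda\in\Lambda}\gamma'\lambda$. Appendix A.4 shows that $0<h<\infty$ when $\gamma\neq0$.

**Theorem 2 (Optimal length at near-perfect fit).** *In the model of Section 2, $\mathcal C^{\rm LR}$ is valid for every $J$. Along any sequence with near-perfect fit, any reports $s=s_J$, and any $\delta\in(0,1)$, the following hold.*

*(a) If $\gamma\ne0$, every sequence of valid procedures satisfies*
$$\liminf_{J\to\infty}Q_s\{[\theta_s\pm(1-\delta)ha_J]\subseteq\mathcal C_s\}\ge1-2\alpha.$$

*(b) If $\gamma\ne0$, then*
$$Q_s\{\mathcal C_s^{\rm LR}\subseteq[\theta_s\pm(1+\delta)ha_J]\}\to1.$$
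*If $\gamma=0$, the length of $\mathcal C_s^{\rm LR}$ is bounded in $Q_s$-probability.*

For $\gamma\ne0$ and $\alpha<1/4$, the optimal median length is therefore asymptotic to $2ha_J$. The constant does not depend on $\alpha$. Intersecting $\mathcal C^{\rm LR}$ with the interval of Theorem 1(b), each at error probability $\alpha/2$, thus attains the bounds of both theorems at once.

**Corollary 3 (Closed forms).** *Suppose $\Omega_0=\Omega_1=\Omega$, and put $\varrho=\{\gamma'(2\Omega)^{-1}\gamma\}^{1/2}/\sigma$. Under ranking alone with $\Omega$ proportional to the identity, $ha_J=4\varrho\sigma\sqrt{\log J}$. Under the Wald screen $D=\{g:g'(2\Omega)^{-1}g\le q\}$, $ha_J=\varrho\sigma(\log J)/\sqrt q$.*

Why should a screen matter when the winner almost always passes? Under ranking alone, a distant alternative tends to produce a winner with a large gap, so observing a small gap rules it out. A screen suppresses the reports that would expose that alternative.

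### 4.3. The cost of exact coverage

**Proposition 4 (Exact intervals).** *Suppose either that there is a screen and $\gamma\ne0$, or that $|\gamma|>|\gamma_0|$. Take any sequence with near-perfect fit and any reports $s=s_J$. For each $\delta>0$ there is $c>0$ such that every sequence of exact procedures satisfies*
$$\liminf_{J\to\infty}Q_s\{[\theta_s\pm cJ^{1/m}]\subseteq\mathcal C_s\}\ge1-2\alpha-\delta.$$

The second condition says that the estimate covaries more strongly with its own gap than with a rival's. It holds whenever $\gamma_0=\gamma_1\ne0$. Under either condition and for $\alpha<1/4$, HN's interval has median length of order $J^{1/m}$ even at perfect fit. It then attains the minimax rate if and only if $m\ge3$.

## 5. Discussion

The lower bounds in Theorems 1 and 2 also apply to HN's large-sample guarantee with estimated covariance, when the sample size $n$ grows before $J$. Take normal individual outcomes with means of order $n^{-1/2}$. The scaled regional means follow our model, and the within-region deviations act as independent randomization. Our proofs use coverage at only two alternatives per report. For fixed $J$, the report has a positive probability under each that does not depend on $n$, so the guarantee covers both.

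Those probabilities can be very small when $J$ is large. A researcher who requires coverage only when $P(E_s)\ge p$ can report $[T_s\pm\sigma\Phi^{-1}(1-\alpha p/2)]$. Our alternatives can also change $\eta_s$, so restricting the model to $\eta_1=\cdots=\eta_J$ may permit shorter intervals.

The upper bounds assume normal outcomes and known covariance. All rates hold $m$ fixed as $J\to\infty$, and we do not claim that the limiting constants are accurate for a pool of 39.

## Appendix A. Proofs

### A.1. Notation and a two-point bound

Fix $s$ and drop it from $E_s,Q_s,G_s,T_s,\theta_s,\mathcal C_s$. Put $X=V_0$ and $L=\sqrt{2\log J}$. Let $W$ collect the rivals' paths, and let $d_W(x)$ be the distance from $x$ to the nearest of them. Up to a null set,
$$E=\{|G|\le d_W(X),\ G\in D\}.$$
Write $B(x,r)$ for a closed ball and $\nu_j$ for the law of $V_j$. All rivals miss $B(x,r)$ with probability
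$$\psi(x,r)=\prod_{j\notin\{0,s\}}\{1-\nu_j(B(x,r))\}.$$
Positive constants $c,C$ may change between occurrences. They depend only on $m,\alpha,D$, the covariances, and, from A.4 onward, $b$.

**Lemma A1.** *For $\lambda\in\mathbb R^m$, let $M=\mathbb E_Qe^{|\lambda'G|}$. Every valid procedure satisfies*
$$Q\{[\theta\pm|\gamma'\lambda|]\subseteq\mathcal C\}\ge1-2\alpha-2(1-M^{-2}).$$

*Proof.* Tilting $P$ by $e^{\lambda'G}$ gives another law in the model, with target $\theta+\gamma'\lambda$. Its conditional law given $E$ has $Q$-density
$$e^{\lambda'G}/\mathbb E_Qe^{\lambda'G}\ge e^{-|\lambda'G|}/M.$$
The right side is at most one and, by Jensen's inequality, has mean at least $M^{-2}$. The two conditional laws are therefore within $1-M^{-2}$ in total variation. Validity gives $Q(\theta+\gamma'\lambda\notin\mathcal C)\le\alpha+1-M^{-2}$. Repeat with $-\lambda$ and use that $\mathcal C$ is an interval. ∎

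### A.2. Decoy controls

**Lemma A2.** *For $K\ge2$, let $n(K)$ equal $K^{3/2}$, $K^2\log K$, or $K^m$ according as $m=1$, $m=2$, or $m\ge3$. There is a list of at most $Cn(K)$ means with the following property. If $\psi_*(x,r)$ is the probability that independent normal vectors with these means and covariance $\Omega_1$ all miss $B(x,r)$, then*
$$e^{\varepsilon Kr}\psi_*(x,r)\le\exp\{\varepsilon(4+4|x|^2+r^2)\}\tag{A1}$$
*for all $x$, all $r\ge0$, and $0<\varepsilon\le c$.*

*Proof.* For each $R\in\{1,2,4,\ldots\}$ with $R\le K$, put $u=R^2/K\le R$. We build a layer of decoys that misses $B(x,u)$ with probability at most $e^{-cR^2}$ whenever $|x|\le R$.

If $u\le1$, take a $1$-net of $B(0,R)$ with at most $CR^m$ points, and repeat each point $\lceil R^2u^{-m}\rceil$ times. A decoy whose mean is within $1$ of $x$ hits $B(x,u)$ with probability at least $cu^m$. The layer has the required property and size at most $CK^mR^{2-m}$.

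If $u>1$, take a $(u/2)$-net with at most $C(R/u)^m$ points, and repeat each point $\lceil(R/u)^2\rceil$ times. A decoy whose mean is within $u/2$ of $x$ misses $B(x,u)$ with probability at most $e^{-cu^2}$. This layer has the required property and size at most $C(K/R)^{m+2}$.

The layers with $R\le\sqrt K$ have total size at most $Cn(K)$. The others have total size at most $CK^{(m+2)/2}\le Cn(K)$.

If $r>K$ or $Kr<4\max(1,|x|^2)$, then $Kr\le4+4|x|^2+r^2$ and (A1) is immediate. Otherwise choose the dyadic $R$ with $R\le\sqrt{Kr}<2R$. Then $\max(1,|x|)\le R\le K$ and $R^2/K\le r$. That layer gives $\psi_*(x,r)\le e^{-cR^2}\le e^{-cKr/4}$, which implies (A1) for small $\varepsilon$. ∎

*Proof of Theorem 1(a).* Set $K=c_1\rho_J$ and include the decoys of Lemma A2. Give the treated region and all remaining controls, called the core, mean path zero. Set every $\eta_j=0$. A small $c_1$ makes the decoys an arbitrarily small fraction of the pool for all large $J$.

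Let $d$ be the smallest gap norm in the core and $F$ the event that a core control is reported. Fix $\delta_1\in(0,1)$. When the core has at least $J/2$ members, we can choose $A_1$ so that $P(d>A_1J^{-1/m})\le\delta_1/2$ for large $J$. Each decoy falls within $A_1J^{-1/m}$ of $X$ with probability at most $CA_1^m/J$. Gaps of that size eventually lie in $D$. A sufficiently small $c_1$ therefore gives $P(F)\ge1-\delta_1$.

Let $G_1$ be the gap of a fixed core control. Exchangeability of the core, independence of the decoys, and (A1) give, for every core report $s$,
$$\mathbb E_{Q_s}e^{\varepsilon K|G_s|}=\frac{\mathbb E(e^{\varepsilon Kd};F)}{P(F)}\le\frac{\mathbb E\{e^{\varepsilon Kd}\psi_*(X,d)\}}{1-\delta_1}\le\frac{\mathbb Ee^{\varepsilon(4+4|X|^2+|G_1|^2)}}{1-\delta_1}.$$
For a small $\varepsilon$ independent of $J$, this is at most $(1+\delta_1)/(1-\delta_1)$. Apply Lemma A1 with $\lambda=\varepsilon K\gamma/|\gamma|$, average over core reports, and take $\delta_1$ small. ∎

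### A.3. Upper bounds at arbitrary means

**Lemma A3.** *Let $d_s$ be the smallest gap norm among the rivals of $s$. For all means and $0<t<1/2$,*
$$\sum_sP\{E_s,\ \operatorname{len}(\mathcal C^{\rm TN})>C(L+1/d_s)/t\}\le Ct+1/J.$$

*Proof.* Suppose $[-w,w]\subseteq\mathcal U$ with $w\le1/\sigma$. For $\kappa>0$, the weight (2) has mass at most $1/\kappa$ on the negative half-line and at least $we^{-1/2}$ on $[0,w]$. Acceptance thus requires $\kappa\le2\sqrt e/(\alpha w)$. Negative $\kappa$ is symmetric, so the length is at most $C/w$.

Condition on $(X,W)$. The report occurs when $G$ lies in the convex set $S=B(0,d_s)\cap D$. With $r=\min(d_s,\sup_{g\in D}|g|)$, we have $B(0,cr)\subseteq S\subseteq B(0,r)$. Put $\tau=t/(1+rL)$.

The conditional law of $G$ is normal with covariance $\Omega_1$. It places mass at most $J^{-2}$ farther than $CL$ from its mean. The map $g\mapsto(1-\tau)g$ moves each point of $S$ by at most $t/L$. At points within $CL$ of the mean, it changes the log density by at most $Ct$. A change of variables gives
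$$P\{G\in(1-\tau)S\mid X,W\}\ge(1-Ct)P(G\in S\mid X,W)-J^{-2}.$$
Since $\sum_sP(E_s)\le1$, the total probability of a report with $G\notin(1-\tau)S$ is at most $Ct+1/J$.

For the other reports, convexity gives $B(G,c\tau r)\subseteq S$. Because $d_W$ is $1$-Lipschitz, we may take $w=c\min(1,\tau r)$. Finally, $1/(\tau r)=(L+1/r)/t\le C(L+1/d_s)/t$. ∎

**Lemma A4.** *For $m\in\{1,2\}$ there is a constant $A$ such that*
$$Q\{|G|\le J^{-1/3},\ |T-\theta|>A\rho_J\}\to0$$
*uniformly over reports and means.*

*Proof.* Translating all paths by a common vector changes neither the report nor $G$ nor $T$. We may therefore assume $\mu_0=\Omega_0\lambda$ and $\mu_s=-\Omega_1\lambda$ for some $\lambda$. The density of $(X,G)$ is then $p_0e^{\lambda'g-I(x,g)}$, where $p_0$ is its value at zero.

We first bound $P(E)$ from below. Choose $r_0\le1/2$ so that $B(0,r_0)\subseteq D$ and every ball of radius $r_0$ has probability at most $1/2$ under every normal law with covariance $\Omega_1$. For $r\le r_0$,
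$$\psi(x,r)\ge\exp\Big\{-2\sum_{j\ge1}\nu_j(B(x,r))\Big\}.$$
For $R\ge1$, let $N_R=\sum_{j\ge1}\nu_j\{R/2\le|v|\le4R\}$. By Fubini's theorem, the average of $\sum_j\nu_j(B(x,r))$ over $R\le|x|\le2R$ is at most $N_R(r/R)^m$.

Integrate over this shell and over a ball of radius $r/4$ on which $|g|\le r$ and $\lambda'g\ge|\lambda|r/2$. Jensen's inequality gives
$$P(E)\ge cp_0r^m\exp\{|\lambda|r/2-CR^2-2N_R(r/R)^m\}.\tag{A2}$$

For $m=1$, take $R=J^{1/3}$ and $r=r_0$. For $m=2$, the sum of $N_R$ over dyadic $R$ is at most $4J$. Some dyadic $R\in[J^{1/8},J^{1/5}]$ therefore has $N_R\le CJ/\log J=C\rho_J^2$. Take that $R$ and $r=R^2/\rho_J$. In both cases, for large $J$,
$$4J^{-1/3}\le r\le r_0,\qquad r\rho_J\ge J^{1/4},\qquad R^2+N_R(r/R)^m\le Cr\rho_J.$$
Thus (A2) yields $P(E)\ge p_0\exp\{r(|\lambda|/2-C_1\rho_J)\}$ for a constant $C_1$. For any measurable $F\subseteq\mathbb R^{2m}$, it follows that
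$$Q\{|G|\le J^{-1/3},\ (X,G)\in F\}\le e^{r(C_1\rho_J-|\lambda|/4)}\int_Fe^{-I}.\tag{A3}$$

If $|\lambda|>4(C_1+1)\rho_J$, take $F=\mathbb R^{2m}$. The bound is at most $Ce^{-J^{1/4}}$.

Otherwise take $F=\{z:|z|>\rho_J\}$. The bound is at most $Ce^{C_1\rho_J-c\rho_J^2}$. Outside $F$, equation (1) gives $|T-\theta|\le C\rho_J+|e_s|$, and $e_s$ keeps its normal law under $Q$. ∎

*Proof of Theorem 1(b).* At all means, $P(\min_j|G_j|\le u)\le CJu^m$. Lemma A3 therefore gives $\operatorname{len}(\mathcal C^{\rm TN})=O_p(J^{1/m})$ uniformly. This settles $m\ge3$.

For $m\le2$, Lemma A4 shows that the rule in Section 3 is valid for all large $J$. For the finitely many remaining $J$, use $\mathcal C^{\rm TN}$. Whenever the rule uses the truncated-normal interval, $d_s>J^{-1/3}$. Lemma A3 bounds its length on that event by $O_p(J^{1/3})$, and $J^{1/3}=o(\rho_J)$. ∎

### A.4. Geometry and report probabilities at near-perfect fit

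For $(x,g)\in\mathcal O$, both $x$ and $x-g$ lie in $B(x,|g|)$. Hence
$$I\ge(1+\chi)/2\quad\text{on }\mathcal O.\tag{A4}$$
It follows that $I-1/2\ge cI\ge c|g|$ on $\mathcal O$, so zero is interior to the set (4). Every unit vector $g$ occurs in $\mathcal O$ with some $|x|\le C$, so that set is bounded. It is also closed, convex, and symmetric. The set (5) has the same properties.

*Proof of Corollary 3.* If $\Omega$ is $\omega^2$ times the identity, then $\mathcal O=\{|x|\ge\omega+|g|\}$. On this set,
$$I(x,g)-\frac12\ge\frac{(\omega+|g|)^2}{2\omega^2}\ge\frac{2|g|}{\omega},$$
with equality when $x=2g$ and $|g|=\omega$. So $\Lambda=B(0,2/\omega)$ and $h=2|\gamma|/\omega=2\sqrt2\varrho\sigma$. Under the Wald screen, $\chi=1$ and $\Lambda=\{\lambda:\lambda'(2\Omega)\lambda\le1/q\}$, giving $h=\varrho\sigma/\sqrt q$. ∎

From now on assume near-perfect fit, and translate all paths so that $\mu_0=0$.

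**Lemma A5.** *For large $J$, $c/J\le P(E)\le C/J$. Under $Q$, $|G|=O_p(J^{-1/m})$. Events determined by $(X,W)$ whose $P$-probability tends to zero also have $Q$-probability tending to zero.*

*Proof.* The event $\{|X|\le1,|G|\le J^{-1/m}\}$ has probability at least $c/J$. On it, $\psi(X,|G|)\ge(1-C/J)^{J-1}\ge c$. This proves the lower bound.

Put $F_x(t)=\nu_s(B(x,t))$. For every rival,
$$\nu_j(B(x,t))\ge k(x)F_x(t),\qquad k(x)=ce^{-C|x|}.$$
For $t\le|x|+1$ this follows by comparing densities. For larger $t$, the ball contains $B(0,1)$. Given $X$, the variable $F_X(|G|)$ is uniform. Therefore
$$P(E,|G|>t\mid X)\le\frac{\exp\{-(J-1)k(X)F_X(t)\}}{(J-1)k(X)}.$$
Taking $t=0$ proves the upper bound, because $1/k(X)$ is integrable.

For $t\le1$, we have $F_x(t)\ge c(x)t^m$ with $c(x)>0$ independent of $J$. Take $t=RJ^{-1/m}$. Dominated convergence gives
$$\lim_{R\to\infty}\limsup_{J\to\infty}Q(|G|>RJ^{-1/m})=0.$$
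Finally, $G$ has a bounded density given $(X,W)$. Any event $F$ determined by $(X,W)$ thus satisfies
$$Q(F)\le Q(|G|>RJ^{-1/m})+CR^mP(F).$$
Let $J\to\infty$ and then $R\to\infty$. ∎

In particular, $O_p$ and $o_p$ statements about functions of $(X,W)$ transfer from $P$ to $Q$.

### A.5. The sharp lower bound

*Proof of Theorem 2(a).* Choose $\lambda_*\in\Lambda$ with $\gamma'\lambda_*=h$. Take a small $\kappa>0$ and then a small $\varepsilon>0$ so that
$$(1-\varepsilon)^2(1+\kappa\chi)>1,\qquad(1-\kappa)(1-\varepsilon)^2\ge1-\delta.$$
Put $\ell=(1-\varepsilon)L$. Set $\lambda=(1-\kappa)\ell\lambda_*$ under ranking alone and $\lambda=(1-\kappa)\ell^2\lambda_*/2$ under screening. Then $\gamma'\lambda\ge(1-\delta)ha_J$ and $|\lambda|=O(L^2)$. In both cases, (4), (5), and (A4) give
$$|\lambda'g|\le(1-\kappa)\{I(x,g)-\ell^2/2\}\quad\text{for }(x,g)\in\ell\mathcal O,\ g\in D.\tag{A5}$$
By Lemma A1, it suffices to show that $\mathbb E_Qe^{|\lambda'G|}\to1$. We split this expectation into three parts.

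First, the region $|G|\le L^{-3}$ contributes at most $e^{O(1/L)}$.

Second, suppose $|g|>L^{-3}$ and $(x,g)\notin\ell\mathcal O$. Then $B(x,|g|)$ contains a point $v$ with $v'\Omega_1^{-1}v<\ell^2$. It also contains a ball of radius $L^{-3}$ that includes $v$. Each rival hits this smaller ball with probability at least
$$cL^{-3m}e^{-(\ell+C)^2/2}=J^{-(1-\varepsilon)^2+o(1)}.$$
Hence $\psi(x,|g|)\le\exp(-J^\varepsilon)$ for large $J$. By Lemma A5, this region contributes at most
$$CJe^{-J^\varepsilon}\,\mathbb E_Pe^{|\lambda'G|}\le CJ\exp\{-J^\varepsilon+O(L^4)\}\to0.$$

Third, the $P$-density of $(X,G)$ is at most $Ce^{-I+C\sqrt I}$. By (A4) and (A5), the region $\ell\mathcal O$ contributes at most
$$CJe^{-(1-\kappa)\ell^2/2}\int_{\{I\ge(1+\chi)\ell^2/2\}}e^{-\kappa I+C\sqrt I}=J^{1-(1-\varepsilon)^2(1+\kappa\chi)+o(1)}\to0.$$
The equality follows from polar coordinates for the positive definite form $I$. ∎

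### A.6. Validity and length of the likelihood-ratio interval

*Proof of validity in Theorem 2.* Given $W$ and $E$, at any means, $Z$ has density $f_{\xi^\circ}\propto e^{{\xi^\circ}'z-I(z)}$ on $\mathcal A$, where $\xi^\circ=(\zeta^\circ,\lambda^\circ)$ is given by
$$\lambda^\circ=-\Omega_1^{-1}(\mu_s-\bar V),\qquad\zeta^\circ=\Omega_0^{-1}(\mu_0-\bar V)-\lambda^\circ.$$
By (3), $\xi^\circ\in\Xi$ exactly when $f_0(Z)/f_{\xi^\circ}(Z)\le2/\alpha$. This ratio has conditional mean one, so $Q(\xi^\circ\notin\Xi)\le\alpha/2$. Equation (1) gives
$$\widetilde T+\gamma_0'\zeta^\circ+\gamma'\lambda^\circ=\theta+e_s.\tag{A6}$$
A union bound with the event $|e_s|>\sigma_e\Phi^{-1}(1-\alpha/4)$ proves validity. ∎

*Proof of Theorem 2(b).* Stochastic orders below refer to $Q$ and are uniform over $(\zeta,\lambda)\in\Xi$. Lemma A5 and a union bound for normal tails give
$$\bar V=O_p(1),\quad X=O_p(1),\quad\max_{j\notin\{0,s\}}|\Omega_1^{-1/2}(V_j-\bar V)|\le(1+o_p(1))L.\tag{A7}$$

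*Step 1: the normalizing integral.* With probability tending to one, $\bar V$ lies in the cube $[-b-1,b+1]^m$. Expand the quadratic $I(x-\bar V,g)$ in $\bar V$ and maximize the linear term over this cube. We obtain
$$e^{-I(x-\bar V,g)}\le C\sum_ve^{-I(x-v,g)},$$
where $v$ runs over the vertices. Integrate over $\{|g|\le d_W(x),g\in D\}$. Each resulting term has $P$-mean proportional to the probability of the report when $\mu_0=\mu_s=v$. Lemma A5 bounds that probability by $C/J$. Markov's inequality and the transfer to $Q$ give $\int_{\mathcal A}e^{-I}=O_p(1/J)$.

Consequently, (3) implies, simultaneously for all measurable $F\subseteq\mathcal A$ of finite positive volume,
$$\inf_{z\in F}\xi'(z-Z)\le\sup_FI-\log(J\operatorname{vol}F)+O_p(1).\tag{A8}$$

*Step 2: bounding $\zeta$.* Let $t=(2J)^{-1/m}$. Balls of radius $t$ around the rivals cover at most half the volume of any unit ball. For $\zeta\ne0$, take $x_0=X-\bar V+2\zeta/|\zeta|$ and
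$$F=\{(x,g):|x-x_0|\le1,\ d_W(\bar V+x)>t,\ |g|\le t\}.$$
For large $J$, $F\subseteq\mathcal A$ and $J\operatorname{vol}F\ge c$. Also $\sup_FI=O_p(1)$. The left side of (A8) is at least $|\zeta|-|\lambda|(t+|G|)$. Therefore
$$|\zeta|\le O_p(1)(1+J^{-1/m}|\lambda|).\tag{A9}$$

*Step 3: bounding $\lambda$.* Fix $\varepsilon>0$. Under ranking alone, fix $z=(x,g)\in\mathcal O$ and let $F$ be the unit ball around $(1+\varepsilon)Lz$. By (A7), $F\subseteq\mathcal A$ with probability tending to one. Then (A8) gives
$$(1+\varepsilon)L\lambda'g\le(1+\varepsilon)^2L^2I(z)-L^2/2+O_p(1)|\lambda|+O_p(L)(1+|\zeta|).$$

Under screening, fix $g$ in the interior of $D$, and let $x_*$ attain $\chi$. Take $F=B((1+\varepsilon)Lx_*,1)\times B(g,1/L)$. Again $F\subseteq\mathcal A$ with probability tending to one, and
$$\lambda'g\le\{(1+\varepsilon)^2(1+\chi)-1\}\log J+o_p(1)|\lambda|+O_p(L)(1+|\zeta|).$$

Substitute (A9) and recall that $\varepsilon$ is arbitrary. In both cases, $\lambda/a_J$ satisfies each fixed inequality defining $\Lambda$ up to an error $o_p(1)(1+|\lambda|/a_J)$. In (5), interior points of $D$ suffice to define $\Lambda$.

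The boundary of $(1+\delta/2)\Lambda$ is compact and disjoint from $\Lambda$. We can therefore select finitely many defining inequalities so that every boundary point violates one of them by a fixed positive margin. With probability tending to one, the set $\{\lambda/a_J:(\zeta,\lambda)\in\Xi\}$ misses this boundary. That set is convex and contains zero, so it lies inside $(1+\delta/2)\Lambda$.

Now (A9) gives $\zeta=O_p(1)$. Since $\xi^\circ=O_p(1)$, (A6) gives $\widetilde T-\theta=O_p(1)$. With probability tending to one, every point of $\mathcal C^{\rm LR}$ is thus within $(1+\delta/2)ha_J+O_p(1)$ of $\theta$. This proves both assertions, since $h=0$ when $\gamma=0$. ∎

### A.7. Exact coverage

*Proof of Proposition 4.* Let $\Delta$ be the diameter of $\mathcal U$. We first show that $\Delta=O_p(J^{-1/m})$ under $Q$. Every $u\in\mathcal U$ satisfies
$$|\gamma||u|-|G|\le d_W(X+\gamma_0u)\le d_W(X)+|\gamma_0||u|.\tag{A10}$$
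Both $|G|$ and $d_W(X)$ are $O_p(J^{-1/m})$ by Lemma A5. This proves the claim when $|\gamma|>|\gamma_0|$.

With a screen and $\gamma\ne0$, every $u\in\mathcal U$ has $|u|\le C$. Choose $\kappa>0$ with $\kappa|\gamma_0|\le|\gamma|/4$, and put $u_k=RJ^{-1/m}(1+\kappa)^k$ for $k\ge0$. Suppose $u\in\mathcal U$ satisfies $|u|\ge2|G|/|\gamma|$ and $u_k\le|u|<u_{k+1}$. The first inequality in (A10) gives
$$d_W(X\pm\gamma_0u_k)\ge|\gamma|u_k/4$$
for one of the signs. Under $P$ and given $X$, the probability that this occurs for some $u_k\le C$ is at most
$$2\sum_{k\ge0}\exp\{-c(X)R^m(1+\kappa)^{km}\},$$
where $c(X)>0$ does not depend on $J$. This bound vanishes as $R\to\infty$. Bounded convergence and Lemma A5 prove the claim in this case too.

Now let $Y$ stack all the data, and let $Y^\perp=Y-\operatorname{Cov}(Y,T)T/\sigma^2$. This residual is independent of $T$ under $P$ and determines $\Delta$. Fix a trial value $\theta'$. As the means vary subject to $\theta_s=\theta'$, the laws of $Y^\perp$ given $E$ form a full exponential family on a hyperplane. By completeness, an exact procedure covers $\theta'$ with probability $1-\alpha$ given $(Y^\perp,E)$, for almost every residual, when $\theta'$ is the target.

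Given $(Y^\perp,E)$, the densities of $T$ under targets $\theta$ and $\theta'$ differ by a factor of at most $e^{|\theta'-\theta|\Delta}$. Hence
$$Q(\theta'\in\mathcal C)\ge(1-\alpha)\,\mathbb E_Qe^{-|\theta'-\theta|\Delta}.$$
Take $\theta'=\theta\pm cJ^{1/m}$. For small $c$ and large $J$, each probability is at least $1-\alpha-\delta/2$. A union bound completes the proof. ∎
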